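\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calV}{\mathcal{V}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calN}{\mathcal{N}}
\newcommand{\Reg}{\mathsf{Reg}}
\newcommand{\Robl}{R^{\mathsf{obl}}}
\newcommand{\Rada}{R^{\mathsf{ada}}}
\newcommand{\Rfull}{R^{\mathsf{full}}}
\newcommand{\sfU}{\mathsf{U}}
\newcommand{\sfL}{\mathsf{L}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\nrm}[1]{\lVert #1\rVert}
\DeclareMathOperator{\fat}{fat}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Minimax Regret of $T^{2/3}$ Can Become $T^{3/4}$ against Adaptive Adversaries:
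FTRL without the Stability Term\\ and its Application to Partial Monitoring}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Regret bounds for online learning problems with a minimax regret of $\Theta(T^{2/3})$ are usually obtained by balancing the stability, penalty, and bias terms of Follow-the-Regularized-Leader (FTRL). Such bounds also hold when the adversary reacts to the learner's past actions, so they can be optimal only if reacting does not help the adversary. We show that it helps polynomially, even for the pseudo-regret, and we determine by how much when the outcome can be bought. We construct a partial monitoring game with countably many actions whose minimax regret is $\tilde\Theta(T^{2/3})$ against oblivious adversaries and $\tilde\Theta(T^{3/4})$ against adaptive ones. More generally, an oblivious exponent $\rho\in[2/3,1)$ can rise to $1/(2-\rho)$ and no further. Among finite globally observable games, the ratio of the two coefficients of $T^{2/3}$ is unbounded. The same exponents occur in label-efficient classification with Lipschitz experts, where we also prove that no algorithm is optimal against both adversaries and find the trade-off. The upper bounds rest on a simple observation: against an oblivious adversary, the stability term of quadratic FTRL is cancelled by a term that the usual analysis discards.
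\end{abstract}

\section{Introduction}\label{sec:intro}

In many online learning problems, the actions that perform well reveal little about the losses, and the learner has to pay for information. Examples are label-efficient prediction~\cite{HP97,CLS05}, globally observable partial monitoring~\cite{BFPRS14}, weakly observable graph bandits~\cite{ACDK15}, and bandits with paid observations~\cite{SBCA14}. Their typical minimax regret over $T$ rounds is $\Theta(T^{2/3})$, and following Tsuchiya and Ito~\cite{TI24} we call them \emph{hard problems}. Throughout this paper, regret means pseudo-regret: the expected loss of the learner minus the smallest expected loss of a fixed action.

The standard method for hard problems is \emph{Follow-the-Regularized-Leader (FTRL)} with importance-weighted estimates. With regularization strength $\beta_t$ and exploration rate $\gamma_t$, its analysis gives
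\begin{equation}\label{eq:spb}
\Reg_T\lesssim
\underbrace{\sum_{t=1}^T\frac{z_t}{\beta_t\gamma_t}}_{\text{stability}}
+\underbrace{\sum_{t=1}^T(\beta_t-\beta_{t-1})h_t}_{\text{penalty}}
+\underbrace{\sum_{t=1}^T\gamma_t}_{\text{bias}},
\end{equation}
where $z_t$ and $h_t$ depend on the estimator and the regularizer. Tsuchiya and Ito~\cite{TI24} choose $\beta_t$ and $\gamma_t$ by equalizing the three terms, and they leave open whether the resulting dependence on the game is optimal. Behind this lies a more basic question. If the regularizer, the estimator, and the rates are all chosen as well as possible, does a bound of this kind give the minimax regret?

There are good reasons to expect so. With full information, mirror descent with a suitable regularizer is nearly optimal for general online convex problems~\cite{SST11}. With partial information and finitely many actions, mirror descent attains the optimal exponent of $T$ in every game, even with infinitely many outcomes~\cite{LG21,Lat22}.

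A positive answer would have a consequence. A bound such as~\eqref{eq:spb} is proved one round at a time, conditionally on the past. Its worst-case value therefore holds against \emph{adaptive} adversaries, who see the learner's past actions; this is the adversarial regime of~\cite{TI24}. The minimax regret of partial monitoring is customarily defined for \emph{oblivious} adversaries, who fix the outcomes in advance~\cite{BFPRS14,LS20}. Hence~\eqref{eq:spb} can be optimal only if the two adversaries are about equally strong. With full information they are exactly equally strong~\cite[Lemma~4.1]{CL06}.

\paragraph{Contributions}
We answer the question negatively and determine how far the two adversaries can be apart. We study games in which the learner can pay one unit to see the outcome of a round. Write $\Robl_T$ and $\Rada_T$ for the minimax regret against oblivious and adaptive adversaries.

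\begin{theorem}[informal version of Corollary~\ref{cor:finite} and Theorem~\ref{thm:exponents}]
If $\Robl_T=O(T^{\rho})$, then $\Rada_T=O(T^{1/(2-\rho)})$. For every $\rho\in[2/3,1)$, there is a partial monitoring game with countably many actions, not depending on $T$, such that
\[
\Robl_T=\tilde\Theta(T^{\rho})\qquad\text{and}\qquad\Rada_T=\tilde\Theta\big(T^{1/(2-\rho)}\big).
\]
Among finite globally observable games, $\liminf_{T\to\infty}\Rada_T/\Robl_T$ is unbounded.
\end{theorem}

For $\rho=2/3$, this is a game with minimax regret $\tilde\Theta(T^{2/3})$ on which no guarantee that remains valid against adaptive adversaries can beat $T^{3/4}$. The obstruction applies to~\eqref{eq:spb} with any regularizer and any learning rate, and to exploration by optimization~\cite{LS20,LG21}. For finite games, these analyses cannot determine the coefficient of $T^{2/3}$ up to a universal factor.

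The gap also appears in a standard nonparametric problem.

\begin{theorem}[informal version of Corollaries~\ref{cor:lip}--\ref{cor:experts}]
In label-efficient classification with Lipschitz experts $[0,1]^d\to[-1/2,1/2]$ and $d\ge3$, we have $\Robl_T=\tilde\Theta(T^{1-1/d})$ and $\Rada_T=\tilde\Theta(T^{d/(d+1)})$. A learner with oblivious regret $m$ has adaptive regret $\Omega(Tm^{-1/d})$, and this trade-off is attained up to logarithmic factors. For normalized classes of $k$ experts, the largest value of $\Rada_T/\Robl_T$ is $\tilde\Theta(\min\{(\log k)^{1/6},T^{1/9}\})$.
\end{theorem}

The rate $T^{1-1/d}$ is also the minimax regret when all labels are free. Thus, against an oblivious adversary, having to buy the labels costs only logarithmic factors. The trade-off shows that there is no best-of-both-worlds guarantee between the two adversaries, in contrast to the guarantees between the stochastic and adversarial regimes in~\cite{TI24}.

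Our oblivious upper bounds come from Lemma~\ref{lem:key}, a regret bound for FTRL in which the stability term is absent. It permits learning rates polynomially larger than those obtained by balancing~\eqref{eq:spb}. Table~\ref{tab} summarizes the results.

\begin{table}[t]
\centering\small
\caption{Regret against the two adversaries. Here $k$ is the number of actions, $c_{\mathcal G}$ is a game-dependent constant, $\rho\in[2/3,1)$, and $d\ge3$.}\label{tab}
\medskip
\begin{tabular}{llll}
\toprule
Setting & Reference & Oblivious & Adaptive\\
\midrule
Finite partial monitoring & \cite{LS20,TI24} & $O((c_{\mathcal G}T)^{2/3}(\log k)^{1/3})$ & same bound\\
Finite game of depth $D$ & \textbf{Ours (Cor.~\ref{cor:finite})} & $O(T^{2/3}\log^2D)$ & $\Omega(D^{1/9}T^{2/3})$\\
One countable game & \textbf{Ours (Thm.~\ref{thm:exponents})} & $\tilde\Theta(T^\rho)$ & $\tilde\Theta(T^{1/(2-\rho)})$\\
\midrule
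Lipschitz experts & \cite{CLS05} with \cite{RST15} & $\tilde O(T^{d/(d+1)})$ & same bound\\
 & \textbf{Ours (Cor.~\ref{cor:lip})} & $\tilde\Theta(T^{1-1/d})$ & $\tilde\Theta(T^{d/(d+1)})$\\
\bottomrule
\end{tabular}
\end{table}

\section{Preliminaries}\label{sec:prelim}

\paragraph{Notation}
Let $[n]=\{1,\dots,n\}$ and $(x)_+=\max\{x,0\}$. The norm $\nrm{\cdot}$ is Euclidean. We write $A\lesssim B$ if $A\le CB$ for a universal constant $C$; in statements about a fixed $\rho$ or $d$, the constant may depend on that parameter. A tilde hides powers of $\log T$. The learner knows $T$.

\paragraph{Online learning with paid labels}
A game is given by a set $\calV$ of instances and a class $\calF\subseteq[-1,1]^{\calV}$. In round $t\in[T]$:
\begin{enumerate}
\item The adversary chooses an instance $v_t\in\calV$ and a label $y_t\in\{\pm1\}$.
\item The learner chooses $f_t\in\calF$ and a query indicator $Q_t\in\{0,1\}$. Its prediction is $a_t=f_t(v_t)$.
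\item The learner incurs the unobserved loss $-y_ta_t+Q_t$. It sees $v_t$, and it sees $y_t$ if $Q_t=1$.
\end{enumerate}
We call this the \emph{partial monitoring protocol}. After an affine rescaling of the losses, it is a partial monitoring game with actions $(f,Q)$ and outcomes $(v,y)$. It is globally observable because a query reveals the outcome.

We also use the \emph{prediction protocol} of label-efficient learning. There the learner sees $v_t$ first and then chooses $Q_t$ and any $a_t\in[-1,1]$. The quantity $(1-y_ta_t)/2$ is the error probability of a random guess with mean $a_t$. In both protocols,
\[
\Reg_T=\sup_{f\in\calF}\E\Big[\sum_{t=1}^T\big(y_t(f(v_t)-a_t)+Q_t\big)\Big].
\]
A \emph{$\gamma$-learner} draws each $Q_t$ from $\mathrm{Ber}(\gamma)$, independently of the past and of $(v_t,y_t,a_t)$.

\paragraph{Oblivious and adaptive regimes}
An oblivious adversary fixes $(v_t,y_t)_{t\le T}$ in advance. An adaptive adversary draws $(v_t,y_t)$ from a distribution that may depend on rounds $1,\dots,t-1$. Let $\Robl_T$ and $\Rada_T$ be the infimum over learners of the worst-case $\Reg_T$ in the two regimes. Let $\Rfull_T$ be the oblivious value when every label is shown for free. Then $\Rfull_T\le\Robl_T\le\Rada_T$.

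\begin{definition}[sequential fat-shattering dimension~\cite{RST15}]\label{def:fat}
For $\alpha\in(0,1]$, let $\fat(\alpha)$ be the supremum of the integers $D$ for which there are instances $v(b_{<i})$, numbers $\tau(b_{<i})$, and functions $f_b\in\calF$ such that
\[
b_i\big(f_b(v(b_{<i}))-\tau(b_{<i})\big)\ge\alpha\qquad\text{for all }b\in\{\pm1\}^D\text{ and }i\in[D].
\]
\end{definition}
The functions $f_b$ are $2\alpha$-separated in the supremum norm. In particular, $\fat(\alpha)\le\log_2|\calF|$.

\section{FTRL without the stability term}\label{sec:key}

This section presents the regret bound behind all our oblivious upper bounds.

\subsection{What balancing the three terms gives}
Let $x_1,\dots,x_N$ be gain vectors in a Euclidean space with $\nrm{x_t}\le1$. Let $\hat x_t=Q_tx_t/\gamma$, where $Q_t\sim\mathrm{Ber}(\gamma)$ are independent. FTRL on the unit ball plays
\begin{equation}\label{eq:ftrl}
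w_t=\argmax_{\nrm w\le1}\Big\{\sum_{s<t}\ip{w}{\hat x_s}-\frac\beta2\nrm w^2\Big\}.
\end{equation}
The usual bound on its regret against $u$ is $\beta\nrm u^2/2+N/(2\beta\gamma)$.

As an example, take $D$ one-dimensional problems with $T/D$ rounds each and comparators of size $\alpha$. With the cost of queries, the bound has order $\beta\alpha^2D+T/(\beta\gamma)+\gamma T$. Balancing the terms gives $(\alpha^2DT^2)^{1/3}$.

\subsection{Cancelling the stability term}

\begin{lemma}\label{lem:key}
Let $x_1,\dots,x_N$ be fixed in advance. Let $L\ge\max\{N,1/\gamma\}$, $\sigma=\sqrt{L/\gamma}$, $\lambda\ge4$, and $\beta=2\lambda\sigma$. Then~\eqref{eq:ftrl} satisfies, for all $\nrm u\le1$,
\[
\E\Big[\sum_{t=1}^N\ip{u-w_t}{x_t}\Big]\le\beta\nrm u^2+\gamma N+\sigma e^{-\lambda/2}.
\]
\end{lemma}

The proof is in Appendix~\ref{app:key}. The first term is a penalty, the second is the size of the bias, and the third is negligible for logarithmic $\lambda$. The stability term has been replaced by the constraint that $\beta$ exceed the noise level $\sigma$.

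The reason is as follows. Let $X=\sum_tx_t$ and $\hat X=\sum_t\hat x_t$. The gain of FTRL is at least $\E\Psi(\hat X)$ minus the stability term, where $\Psi$ is the conjugate of the regularizer. The usual analysis replaces $\E\Psi(\hat X)$ by $\Psi(X)$. While $\hat X$ stays in the region where $\Psi$ is quadratic, the amount discarded in this step equals the stability term up to $O(N/\beta)$. An adaptive adversary can remove this surplus by correlating $X$ negatively with the noise $\hat X-X$. An oblivious adversary cannot.

In the example above we may now take $\beta\approx\max\{\sqrt{T/(D\gamma)},1/\gamma\}$. Optimizing over $\gamma$ gives $(\alpha^4DT^2)^{1/3}+\alpha\sqrt{DT}$ up to logarithms, so $\alpha^2$ has become $\alpha^4$.

\section{General bounds for the two adversarial regimes}\label{sec:general}

Both rates from Section~\ref{sec:key} are lower bounds for every class, each in its own regime. Define
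\begin{align*}
\sfU_T&=\sup_{\alpha\in(0,1]}\min\Big\{\alpha T,\ \big(\alpha^2\fat(\alpha)T^2\big)^{1/3}\Big\},\\
\sfL_T&=\sup_{\alpha\in(0,1]}\min\Big\{\alpha T,\ \big(\alpha^4\fat(\alpha)T^2\big)^{1/3}+\alpha\sqrt{\fat(\alpha)T}\Big\}.
\end{align*}

\begin{theorem}\label{thm:general}
The following hold for every class and in both protocols.
\begin{enumerate}
\item[(i)] For every $m\in[T]$ and $\epsilon>0$, some $(m/T)$-learner has regret at most $m+2(T/m)\Rfull_m+\epsilon$ against all adaptive adversaries. In particular, $\Rada_T\le m+2(T/m)\Robl_m$.
\item[(ii)] $\Rada_T\gtrsim\sfU_T$. If $\calV$ and $\calF$ are finite, then also $\Rada_T\lesssim(1+\sfU_T)\log^{3/2}(2T)$.
\item[(iii)] $\Robl_T\gtrsim\sfL_T$.
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{app:general}. Part~(i) is the subsampling argument of~\cite{CLS05}, and part~(ii) says that subsampling is nearly optimal against adaptive adversaries. Taking $m=\lceil T^{1/(2-\rho)}\rceil$ in~(i) gives, for $\rho\in[0,1]$,
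\begin{equation}\label{eq:transfer}
\Robl_T=O(T^\rho)\quad\Longrightarrow\quad\Rada_T=O\big(T^{1/(2-\rho)}\big),
\end{equation}
and likewise with $\tilde O$ on both sides. The next two sections show that~\eqref{eq:transfer} and part~(iii) are sharp up to logarithmic factors.

\section{Case study (1): Partial monitoring with global observability}\label{sec:pm}

\subsection{Tree games}
Lemma~\ref{lem:key} helps when the learner can place larger bets than the comparator. In partial monitoring this creates two difficulties. Every bet available to the learner is also a comparator, so the large bets must be easy to compete with. Moreover, the adversary can add a strong drift that forces the learner onto a face of the action set, where no room for betting remains. The following construction deals with both.

Fix an integer $D$ and $\alpha\in(0,1/2]$. A \emph{node} is a string $e\in\{\pm1\}^{\le D}$, and $|e|$ is its length. The instances are the nodes with $|v|<D$. Define $\chi_e\in\R^{\calV}$ by $\chi_e(v)=e_{|v|+1}$ if $v$ is a proper prefix of $e$, and $\chi_e(v)=0$ otherwise. Fix a polytope $W\subset\R^{\calV}$ that contains the ball of radius $1/4$ and lies in the ball of radius $1/2$, both centered at the origin. The \emph{tree game} is the finite class
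\begin{equation}\label{eq:tree}
\calF(D,\alpha)=\Big\{\alpha\chi_e+\Big(1-\frac{|e|}D\Big)w\;:\;e\text{ a node},\ w\text{ a vertex of }W\Big\}.
\end{equation}
The nodes of length $D$ show that $\fat(\alpha)\ge D$.

The large bets come from $W$, which is easy to compete with in any dimension. The factor $1-|e|/D$ handles the second difficulty. A learner who has followed only a prefix of the comparator's path has more weight on $W$ than the comparator does, and it can bet with the difference.

\subsection{Regret bounds}

\begin{theorem}\label{thm:tree}
Suppose that $\gamma\in(0,1]$ and $1\le\alpha D\le\gamma T$. In the partial monitoring protocol for $\calF(D,\alpha)$, there is a $\gamma$-learner such that, against every oblivious adversary,
\[
\Reg_T\lesssim\gamma T+\sqrt{T/\gamma}\,\Big(1+\sqrt{\alpha^3D}\,\log^2(2D)\Big).
\]
This remains true if the adversary may also use instances at which all functions of the class vanish.
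\end{theorem}

The proof is in Appendix~\ref{app:pm}. Taking $\alpha=D^{-1/3}$ and $\gamma=T^{-1/3}$, and using Theorem~\ref{thm:general}(ii) and~(iii) for the lower bounds, we obtain the following.

\begin{corollary}\label{cor:finite}
For $D\ge8$, the class $\calF(D,D^{-1/3})$ defines a finite globally observable game with minimax regret $\Theta(T^{2/3})$. For all $T\ge D^{4/3}$,
\[
\Robl_T\lesssim T^{2/3}\log^2D\qquad\text{and}\qquad\Rada_T\gtrsim D^{1/9}T^{2/3}.
\]
\end{corollary}

Placing tree games of increasing depth side by side turns the gap in the coefficient into a gap in the exponent.

\begin{theorem}\label{thm:exponents}
For every $\rho\in[2/3,1)$, there are countable $\calV$ and $\calF$ such that, in the partial monitoring protocol and for all $T\ge2$,
\[
T^\rho\lesssim\Robl_T\lesssim T^\rho\log^2T
\qquad\text{and}\qquad
T^{1/(2-\rho)}\lesssim\Rada_T\lesssim T^{1/(2-\rho)}\log^2T.
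\]
\end{theorem}

The proof is in Appendix~\ref{app:pm}. By~\eqref{eq:transfer}, no game with paid labels and oblivious exponent $\rho$ has a larger adaptive exponent. Infinitely many actions are necessary, since $\Rada_T=O(T^{2/3})$ for every finite class~\cite{CLS05}.

\section{Case study (2): Label-efficient prediction}\label{sec:label}

This section uses the prediction protocol, where Lemma~\ref{lem:key} yields an explicit algorithm.

\subsection{Algorithm and regret upper bound}
Suppose that $\calV$ has $J$ partitions, the $j$-th with at most $D_j$ cells. Suppose also that every $f\in\calF$ is within $\epsilon$, in the supremum norm, of a sum $\sum_{j=1}^Jg_j$, where $g_j$ is constant on the cells of the $j$-th partition and $|g_j|\le\alpha_j$. We assume $\alpha_j>0$ and $\sum_j\alpha_j\le3/4$.

\paragraph{Algorithm}
Set $c_j=\alpha_j+1/(4J)$, $L_j=\lceil\max\{T/D_j,1/\gamma\}\rceil$, and $\lambda=4\log(e/\min_j\alpha_j)$.
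\begin{enumerate}
\item For each $j$ and each cell of the $j$-th partition, run~\eqref{eq:ftrl} in dimension one on the rounds whose instance lies in that cell. Use $x_t=y_t$ and $\beta=2\lambda\sqrt{L_j/\gamma}$, and restart after every $L_j$ such rounds.
\item Predict $a_t=\sum_jc_jw_{t,j}$, where $w_{t,j}$ is the output for the cell of the $j$-th partition containing $v_t$.
\item Query with probability $\gamma$, and share the result among all copies.
\end{enumerate}

\begin{theorem}\label{thm:multi}
Against every oblivious adversary, this $\gamma$-learner achieves
\[
\Reg_T\lesssim(\gamma+\epsilon)T+\lambda J\sum_{j=1}^J\alpha_j^2\Big(\sqrt{D_jT/\gamma}+D_j/\gamma\Big).
\]
\end{theorem}
All proofs for this section are in Appendix~\ref{app:label}.

\subsection{Minimax rates}

\begin{corollary}\label{cor:lip}
Let $\calV$ be any metric space, and let $\calF$ be the class of $1$-Lipschitz functions $\calV\to[-1/2,1/2]$. For every $\gamma\in[\sfL_T/T,1]$, some $\gamma$-learner has oblivious regret $O(\gamma T\log^3(2T))$. Hence $\Robl_T=\tilde\Theta(\sfL_T)$. For $\calV=[0,1]^d$ with the supremum metric and $d\ge3$,
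\[
\Robl_T=\tilde\Theta(T^{1-1/d})\qquad\text{and}\qquad\Rada_T=\tilde\Theta(T^{d/(d+1)}).
\]
\end{corollary}

The proof uses that the experts are bounded away from $\pm1$, since this leaves the learner room to bet. The next result shows that the two optimal rates cannot be attained together.

\begin{corollary}\label{cor:tradeoff}
Consider the Lipschitz class on $[0,1]^d$ with $d\ge3$, and let $m\le T/2$ be a positive integer. Every learner with oblivious regret at most $m$ has adaptive regret $\Omega(Tm^{-1/d})$. Conversely, if $\sfL_T\le m\le T^{d/(d+1)}$, then a single learner has oblivious regret $\tilde O(m)$ and adaptive regret $\tilde O(Tm^{-1/d})$.
\end{corollary}

For $d=3$, a learner with the optimal oblivious regret $\tilde O(T^{2/3})$ thus has adaptive regret $\tilde\Omega(T^{7/9})$, although $\tilde O(T^{3/4})$ is attainable on its own. Finally, we determine the largest gap for a given number of experts.

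\begin{corollary}\label{cor:experts}
Let $k\ge4$ and $K=\min\{\log_2k,T^{2/3}\}$. Consider all classes of at most $k$ functions on a finite set in which some two functions differ by at least $1$ at some instance. Then
\[
\frac{K^{1/6}}{\log(2K)}\lesssim\sup_{\calF}\frac{\Rada_T}{\Robl_T}\lesssim K^{1/6}\log^{3/2}(2T).
\]
The upper bound also holds in the partial monitoring protocol.
\end{corollary}

\section{Conclusion and future work}

With paid labels, the minimax regret against adaptive adversaries is the one suggested by balancing stability, penalty, and bias. The minimax regret against oblivious adversaries can be polynomially smaller, because the stability term can cancel. We determined the largest possible gap in the exponent and showed that it occurs both in partial monitoring and for Lipschitz experts.

Several questions remain open. We do not have a complexity measure that locates $\Robl_T$ between $\sfL_T$ and $\sfU_T$ for every class. The learner in Theorem~\ref{thm:tree} comes from the minimax theorem, and the number of actions in the tree game is doubly exponential in $D$. We therefore do not know the largest gap for $k$ actions in the partial monitoring protocol. It would also be interesting to know whether the cancellation improves the rates of problems with bandit feedback.

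\begin{thebibliography}{99}\small
\bibitem{ALST14} J.~Abernethy, C.~Lee, A.~Sinha, and A.~Tewari. Online linear optimization via smoothing. In \emph{COLT}, 2014.
\bibitem{ABDMNY21} N.~Alon, O.~Ben-Eliezer, Y.~Dagan, S.~Moran, M.~Naor, and E.~Yogev. Adversarial laws of large numbers and optimal regret in online classification. In \emph{STOC}, 2021.
\bibitem{ACDK15} N.~Alon, N.~Cesa-Bianchi, O.~Dekel, and T.~Koren. Online learning with feedback graphs: Beyond bandits. In \emph{COLT}, 2015.
\bibitem{ADT12} R.~Arora, O.~Dekel, and A.~Tewari. Online bandit learning against an adaptive adversary: From regret to policy regret. In \emph{ICML}, 2012.
\bibitem{AC16} P.~Auer and C.-K. Chiang. An algorithm with nearly optimal pseudo-regret for both stochastic and adversarial bandits. In \emph{COLT}, 2016.
\bibitem{AM95} R.~J. Aumann and M.~Maschler. \emph{Repeated Games with Incomplete Information}. MIT Press, 1995.
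\bibitem{BFPRS14} G.~Bart\'ok, D.~P. Foster, D.~P\'al, A.~Rakhlin, and Cs.~Szepesv\'ari. Partial monitoring---classification, regret bounds, and algorithms. \emph{Mathematics of Operations Research}, 39(4), 2014.
\bibitem{CL06} N.~Cesa-Bianchi and G.~Lugosi. \emph{Prediction, Learning, and Games}. Cambridge University Press, 2006.
\bibitem{CLS05} N.~Cesa-Bianchi, G.~Lugosi, and G.~Stoltz. Minimizing regret with label efficient prediction. \emph{IEEE Transactions on Information Theory}, 51(6), 2005.
\bibitem{EKW14} T.~van Erven, W.~Kot{\l}owski, and M.~K. Warmuth. Follow the leader with dropout perturbations. In \emph{COLT}, 2014.
\bibitem{FRSS22} D.~J. Foster, A.~Rakhlin, A.~Sekhari, and K.~Sridharan. On the complexity of adversarial decision making. In \emph{NeurIPS}, 2022.
\bibitem{GG15} P.~Gaillard and S.~Gerchinovitz. A chaining algorithm for online nonparametric regression. In \emph{COLT}, 2015.
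\bibitem{HP97} D.~Helmbold and S.~Panizza. Some label efficient learning results. In \emph{COLT}, 1997.
\bibitem{KP11} M.~Kapralov and R.~Panigrahy. Prediction strategies without loss. In \emph{NeurIPS}, 2011.
\bibitem{KT59} A.~N. Kolmogorov and V.~M. Tikhomirov. $\varepsilon$-entropy and $\varepsilon$-capacity of sets in function spaces. \emph{Uspekhi Matematicheskikh Nauk}, 14(2), 1959.
\bibitem{Lat22} T.~Lattimore. Minimax regret for partial monitoring: Infinite outcomes and Rustichini's regret. In \emph{COLT}, 2022. arXiv:2202.10997.
\bibitem{LG21} T.~Lattimore and A.~Gy\"orgy. Mirror descent and the information ratio. In \emph{COLT}, 2021.
\bibitem{LS19} T.~Lattimore and Cs.~Szepesv\'ari. An information-theoretic approach to minimax regret in partial monitoring. In \emph{COLT}, 2019.
\bibitem{LS20} T.~Lattimore and Cs.~Szepesv\'ari. Exploration by optimisation in partial monitoring. In \emph{COLT}, 2020.
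\bibitem{Pin94} I.~Pinelis. Optimum bounds for the distributions of martingales in Banach spaces. \emph{Annals of Probability}, 22(4), 1994.
\bibitem{RST15} A.~Rakhlin, K.~Sridharan, and A.~Tewari. Online learning via sequential complexities. \emph{Journal of Machine Learning Research}, 16, 2015.
\bibitem{SBCA14} Y.~Seldin, P.~Bartlett, K.~Crammer, and Y.~Abbasi-Yadkori. Prediction with limited advice and multiarmed bandits with paid observations. In \emph{ICML}, 2014.
\bibitem{SST11} N.~Srebro, K.~Sridharan, and A.~Tewari. On the universality of online mirror descent. In \emph{NeurIPS}, 2011.
\bibitem{TI24} T.~Tsuchiya and S.~Ito. A simple and adaptive learning rate for FTRL in online learning with minimax regret of $\Theta(T^{2/3})$ and its application to best-of-both-worlds. In \emph{NeurIPS}, 2024. arXiv:2405.20028.
\end{thebibliography}

\appendix

\section{Additional related work}

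\paragraph{Oblivious and adaptive adversaries}
Adaptive adversaries are known to matter for stronger criteria than ours. Examples are policy regret~\cite{ADT12} and, for best-of-both-worlds algorithms, regret with the maximum over actions inside the expectation~\cite{AC16}. Our lower bounds hold for the pseudo-regret and for every algorithm.

The closest general results are those of Lattimore~\cite{Lat22} and Foster et al.~\cite{FRSS22}. They bound adversarial regret from above and below by a one-round quantity, with a gap that depends on the number of actions. Our results show that no one quantity can describe both regimes up to factors independent of the game. Alon et al.~\cite{ABDMNY21} show that the accuracy of random sampling against an adaptive adversary is governed by the Littlestone dimension rather than the VC dimension. That does not itself separate the regrets, because an oblivious adversary can already exploit the sequential dimension, as in Theorem~\ref{thm:general}(iii).

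\paragraph{Origins of the techniques}
The analysis of FTRL through the conjugate potential is standard; see~\cite{ALST14}. Two earlier ideas are related to Lemma~\ref{lem:key}: randomly dropping observations can serve as a perturbation~\cite{EKW14}, and one can bet on a recent trend at almost no risk~\cite{KP11}. Both concern full information. The decomposition across scales in Section~\ref{sec:label} follows algorithmic chaining~\cite{GG15}, and the reduction to Bayesian regret in Appendix~\ref{app:pm} is as in~\cite{LS19}. The lower bound $\alpha\sqrt{DT}$ is from~\cite{RST15}. The adversary of Lemma~\ref{lem:adaptive} controls the learner's posterior, as the informed player does in repeated games with incomplete information~\cite{AM95}; it is a Doob transform of a random walk.

\section{Auxiliary lemmas}

\begin{lemma}\label{lem:tail}
Let $(z_t)$ be a finite martingale difference sequence in a Euclidean space, and let $Z=\sum_tz_t$. Suppose that $\nrm{z_t}\le2\sigma$ and $\sum_t\E[\nrm{z_t}^2\mid\text{past}]\le\sigma^2$ almost surely. Then, for $s\ge3$,
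\[
\E(\nrm Z-s\sigma)_+\le4\sigma e^{-s/2}\qquad\text{and}\qquad\E(\nrm Z-s\sigma)_+^2\le16\sigma^2e^{-s/2}.
\]
\end{lemma}
\begin{proof}
The Bennett--Bernstein inequality for Hilbert-valued martingales~\cite[Theorem~3.4]{Pin94} gives $\Pr(\nrm Z\ge r\sigma)\le2\exp(-r^2/(2+4r/3))$. For $r\ge3$ this is at most $2e^{-r/2}$. Integrating the tail proves both claims.
\end{proof}

\begin{lemma}[cf.~\cite{CLS05}]\label{lem:hedge}
Given $M$ $\gamma$-learners run with the same query indicators, there is a $\gamma$-learner whose expected loss exceeds that of each of them by $O(\sqrt{T\log M/\gamma})$ at most, against any adaptive adversary.
\end{lemma}
\begin{proof}
Let $a_t^i$ be the prediction of learner $i$. Follow a learner drawn from exponential weights with rate $\eta$ on the estimates $Q_t(1-y_ta_t^i)/(2\gamma)$. These are nonnegative and conditionally unbiased, and their second moments are at most $1/\gamma$. The standard bound for exponential weights is then $(\log M)/\eta+\eta T/(2\gamma)$. Optimize over $\eta$.
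\end{proof}

\section{Proof for FTRL without the stability term (Lemma~\ref{lem:key}, Section~\ref{sec:key})}\label{app:key}

\begin{proof}
Let $X=\sum_tx_t$, $\hat X=\sum_t\hat x_t$, $\xi=\hat X-X$, and $S=\sum_t\nrm{x_t}^2\le N$. Define
\[
\Psi(z)=\max_{\nrm w\le1}\Big\{\ip wz-\frac\beta2\nrm w^2\Big\}=\frac{\nrm z^2-(\nrm z-\beta)_+^2}{2\beta}.
\]
The gradient of $\Psi$ is $(1/\beta)$-Lipschitz, and $w_t=\nabla\Psi(\sum_{s<t}\hat x_s)$. Summing the smoothness inequality over $t$ and taking expectations gives
\begin{equation}\label{eq:gain}
G:=\E\sum_t\ip{w_t}{x_t}=\E\sum_t\ip{w_t}{\hat x_t}\ge\E\Psi(\hat X)-\frac S{2\beta\gamma}.
\end{equation}
We must bound $\ip uX-G$. Note that $\sigma\ge1/\gamma$ and $\sigma^2\ge S/\gamma$.

Suppose first that $\nrm X\le\beta/2=\lambda\sigma$. Since $X$ is deterministic,
\[
\E\nrm{\hat X}^2=\nrm X^2+S/\gamma-S.
\]
Also $(\nrm{\hat X}-\beta)_+\le(\nrm\xi-\lambda\sigma)_+$, and Lemma~\ref{lem:tail} applies to $\xi$. Substituting into~\eqref{eq:gain}, the two terms $S/(2\beta\gamma)$ cancel, and
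\[
G\ge\frac{\nrm X^2-S-16\sigma^2e^{-\lambda/2}}{2\beta}\ge\frac{\nrm X^2}{2\beta}-\gamma N-\sigma e^{-\lambda/2}.
\]
The claim follows from $\ip uX-\nrm X^2/(2\beta)\le\beta\nrm u^2/2$.

Suppose now that $\nrm X>\beta/2$. We have $S/(2\beta\gamma)\le\sigma^2/(2\beta)\le\beta/128$. By~\eqref{eq:gain} and Jensen's inequality,
\[
G\ge r\nrm X-\beta r^2/2-\beta/128\qquad\text{for all }r\in[0,1].
\]
If $\nrm u\ge1/8$, take $r=\nrm u$. Then $\ip uX-G\le\beta\nrm u^2/2+\beta/128\le\beta\nrm u^2$. If $\nrm u<1/8$, take $r=1/2$. Then $\ip uX-G\le-3\beta/16+\beta/8+\beta/128<0$.
\end{proof}

\section{Proof for the general bounds (Theorem~\ref{thm:general}, Section~\ref{sec:general})}\label{app:general}

\subsection{Upper bounds}

\begin{proof}[Proof of (i)]
Take a full-information learner with regret at most $R$ on all sequences of length $m$, where $R$ is arbitrarily close to $\Rfull_m$. We may assume that it randomizes afresh in each round, so that its mean prediction is a deterministic function of the past examples and the current instance. Its regret is at most $R$ on shorter sequences too, because appending fair random labels does not change the expected regret against any $f$.

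Query with probability $\gamma=m/T$. Feed this learner the queried examples only, restart it after every $m$ of them, and follow it in all rounds. Let $\bar a_t$ be the mean prediction and $N=\sum_tQ_t$. On every sample path and for every $f$,
\[
\sum_tQ_ty_t(f(v_t)-\bar a_t)\le\lceil N/m\rceil R.
\]
Since $Q_t$ is independent of $(v_t,y_t,\bar a_t)$, the left side has expectation $\gamma\,\E\sum_ty_t(f(v_t)-a_t)$. The right side has expectation at most $2R$, and the queries cost $m$ in expectation.
\end{proof}

\begin{proof}[Proof of the upper bound in (ii)]
Rakhlin, Sridharan, and Tewari~\cite{RST15} bound the full-information value by the sequential Rademacher complexity, and the latter by an integral of the fat-shattering dimension. The class $\{(v,y)\mapsto-yf(v)\}$ has the same dimension as $\calF$. Their bound therefore reads, for every $\alpha_0\in(0,1]$,
\[
\Rfull_m\lesssim\alpha_0m+\sqrt m\int_{\alpha_0}^1\sqrt{\fat(\alpha)\log(em/\alpha)}\,d\alpha .
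\]
Let $U=\max\{1,\sfU_T\}\le T$, $m=\lceil U\rceil$, and $\alpha_0=U/T$. For $\alpha>\alpha_0$ we have $\alpha T>\sfU_T$, and hence $\alpha^2\fat(\alpha)\le U^3/T^2$. Thus $\Rfull_m\lesssim(U^2/T)\log^{3/2}(2T)$. Now apply~(i).
\end{proof}

\subsection{Lower bounds}

Fix $\alpha$, an integer $1\le D\le\min\{\fat(\alpha),T\}$, and the objects of Definition~\ref{def:fat}. Form $D$ consecutive blocks of $L=\lfloor T/D\rfloor\ge T/(2D)$ rounds. In block $i$ the instance is always $v(b_{<i})$, and we write $\tau_i=\tau(b_{<i})$. Any remaining rounds have a fixed instance and fair labels, and they contribute only query costs.

\begin{lemma}\label{lem:adaptive}
For every learner and every integer $h\ge1$, there are adaptive adversaries indexed by $b\in\{\pm1\}^D$ with the following properties. Let $b$ be uniform, and let $q$ be the expected number of queries. Then the expected regret against $f_b$ is at least
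\[
\frac{\alpha L}h\Big(D-\frac q{h^2}\Big)_++q .
\]
Moreover, each queried label is a fair sign conditionally on the learner's earlier observations.
\end{lemma}
\begin{proof}
In block $i$, let $S$ be the sum of the labels queried so far in the block, frozen once $|S|=h$. While $|S|<h$, the adversary draws $y_t$ with mean $b_i/(h+b_iS)\in[-1,1]$. Afterwards it draws fair labels.

Condition on $b_{<i}$ and on the learner's past observations and internal randomness. We claim that $\Pr(b_i=c)=(h+cS)/(2h)$ for $c=\pm1$. This holds at the start of the block. If it holds before a round with $|S|<h$, then
\[
\Pr(b_i=c,\ y_t=y)=\frac{h+cS}{2h}\cdot\frac12\Big(1+\frac{cy}{h+cS}\Big)=\frac{h+c(S+y)}{4h}.
\]
Summing over $c$ shows that $y_t$ is conditionally fair. The formula also shows that the claim is preserved by a query. Rounds without a query, and rounds with $|S|=h$, change neither side of the claim.

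It follows that $\E[y_ta_t]=\E[y_t\tau_i]=0$. In a round with $|S|<h$, the conditional gain of $f_b$ is therefore
\[
\E\Big[\frac{b_i(f_b(v_t)-\tau_i)}{h+b_iS}\Big]\ge\alpha\,\E\Big[\frac1{h+b_iS}\Big]=\frac\alpha h,
\]
and in the other rounds it is zero.

Let $q_i$ be the expected number of queries in block $i$. Since $S$ moves by fair unit steps, $\E S^2\le q_i$ at the end of the block. Hence $|S|$ reaches $h$ with probability at most $q_i/h^2$, and the expected gain of $f_b$ in the block is at least $(\alpha L/h)(1-q_i/h^2)_+$. Sum over $i$ and add the query cost.
\end{proof}

\begin{proof}[Proof of the lower bound in (ii)]
For every $q\ge0$, the bound in Lemma~\ref{lem:adaptive} is at least $D\min\{\alpha L/h,h^2\}$. Some fixed $b$ attains the average, so this bounds the pseudo-regret against one adaptive adversary. With $h=\lceil(\alpha L)^{1/3}\rceil$ we obtain
\[
\Rada_T\ge\tfrac12D\min\{\alpha L,(\alpha L)^{2/3}\}\gtrsim\min\{\alpha T,(\alpha^2DT^2)^{1/3}\}.
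\]
Take $D=\min\{\fat(\alpha),T\}$. If $D=T$, the right side equals $\alpha T$.
\end{proof}

\begin{proof}[Proof of (iii)]
We use two distributions over sequences, neither of which depends on the learner.

First, let all labels be fair. Let $Y_i$ be their sum in block $i$, and let $b_i$ be its sign, with ties broken arbitrarily. The learner's expected gain is zero. Since $\tau_i$ is independent of $Y_i$, the expected gain of $f_b$ is at least $\alpha\sum_i\E|Y_i|\gtrsim\alpha D\sqrt L\gtrsim\alpha\sqrt{DT}$.

Second, let $b$ be uniform, and let the labels in block $i$ be independent with mean $\mu b_i$, where $\mu=\frac12(\alpha/L)^{1/3}\le\frac12$. The expected gain of $f_b$ in the block is at least $\alpha\mu L$. Let $P_\pm$ be the law of the learner's history up to the end of block $i$ given $b_i=\pm1$, and let $q_i$ be the expected number of queries in the block. Each of these queries contributes $\mu\log\frac{1+\mu}{1-\mu}\le4\mu^2$ to the relative entropy. The chain rule and Pinsker's inequality give
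\[
\mathrm{TV}(P_+,P_-)^2\le\tfrac14\big(\mathrm{KL}(P_+\|P_-)+\mathrm{KL}(P_-\|P_+)\big)\le2\mu^2q_i .
\]
Thus $\E[y_ta_t]=\mu\E[b_ia_t]\le\mu^2\sqrt{2q_i}$ in the block, and the regret of the block is at least
\[
\alpha\mu L-\mu^2L\sqrt{2q_i}+q_i\ge\alpha\mu L-\tfrac12\mu^4L^2\gtrsim\alpha^{4/3}L^{2/3}.
\]
Summing over the blocks gives $\Robl_T\gtrsim(\alpha^4DT^2)^{1/3}$.

Take $D=\min\{\fat(\alpha),T\}$ in both bounds. If $D=T$, the first one is $\alpha T$.
\end{proof}

\section{Proofs for partial monitoring (Theorems~\ref{thm:tree} and~\ref{thm:exponents}, Section~\ref{sec:pm})}\label{app:pm}

\begin{proof}[Proof of Theorem~\ref{thm:tree}]
Set
\[
L=\lceil T/(\alpha D)\rceil,\qquad\sigma=\sqrt{L/\gamma},\qquad\lambda=4\log(2D),\qquad\beta=2\lambda\sigma,\qquad\epsilon=1/(4D).
\]
The assumptions give $D\ge2$, $1/\gamma\le L\le2T/(\alpha D)$, and $e^{-\lambda/2}=(2D)^{-2}\le\alpha$. Split $[T]$ into consecutive windows $I_1,\dots,I_n$ of at most $L$ rounds, with $n\le2\alpha D\le D$.

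Put $B=\alpha^2D\sigma\log^2(2D)$, so that $n\alpha\beta\lesssim B$. Since $\alpha^2D\sigma\le\sqrt{2\alpha^3DT/\gamma}$, it suffices to bound the regret without the query cost by $O(\gamma T+\sqrt{T/\gamma}+B)$.

\paragraph{Step 1: reduction to a prior.}
Let $x_t\in\R^{\calV}$ be $y_t$ times the basis vector of $v_t$, or $0$ if $v_t$ is outside the tree. We treat all outside instances as one symbol. There are finitely many sequences, and finitely many deterministic rules for choosing $f_t$ from the observations. By the minimax theorem, it suffices to bound the Bayesian regret for an arbitrary prior on sequences. The queries are independent of the sequence.

Let $\calH_t$ be generated by the observations up to round $t$. Define
\[
\hat x_t=Q_tx_t/\gamma,\qquad\bar x_t=\E[x_t\mid\calH_{t-1}],\qquad z_t=\hat x_t-\bar x_t .
\]
Then $(z_t)$ is a martingale difference sequence for $(\calH_t)$, with $\nrm{z_t}\le2/\gamma\le2\sigma$ and $\E[\nrm{z_t}^2\mid\calH_{t-1}]\le1/\gamma$. The same two bounds hold for $\ip{\chi_e}{z_t}$, for each fixed node $e$. Write $X_i$, $\hat X_i$, and $Z_i$ for the sums of $x_t$, $\hat x_t$, and $z_t$ over $I_i$.

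The Bayesian learner plays a maximizer of $\ip f{\bar x_t}$. Let $f^*=\alpha\chi_b+(1-|b|/D)w^*$ be a best action for the realized sequence. If $\phi_t$ is any random point of the convex hull of $\calF(D,\alpha)$, even one that depends on the future, then $\max_f\ip f{\bar x_t}\ge\ip{\phi_t}{\bar x_t}$. If $\phi_t$ is a function of the sequence and of $Q_1,\dots,Q_{t-1}$, then also $\E\ip{\phi_t}{x_t}=\E\ip{\phi_t}{\hat x_t}$. For such $\phi_t$, the Bayesian regret is at most
\begin{equation}\label{eq:split}
\E\sum_t\ip{f^*-\phi_t}{x_t}+\E\sum_t\ip{\phi_t}{z_t}.
\end{equation}

\paragraph{Step 2: choice of $\phi_t$.}
Call an instance $v$ \emph{heavy} in window $i$ if $|X_i(v)|\ge\epsilon(\nrm{X_i}+\sigma)$. For $i\in[n+1]$, let $e_i$ be the longest prefix of $b$ whose parent is heavy in some window before the $i$-th. If there is none, let $e_i$ be the root. Set
\[
\theta_i=(|b|-|e_i|)/D,\qquad u_i=\alpha(\chi_{e_{i+1}}-\chi_{e_i}).
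\]
These quantities depend only on the sequence. The numbers $D\theta_i$ are nonincreasing integers in $[0,D]$, and $\nrm{u_i}^2=\alpha^2D(\theta_i-\theta_{i+1})$. Comparing with the harmonic series, and reading $0/0$ as $0$, we get
\begin{equation}\label{eq:harmonic}
\sum_{i=1}^n\frac{\nrm{u_i}^2}{\theta_i}\le\alpha^2D(1+\log D).
\end{equation}

Call window $i$ \emph{slow} if $\nrm{u_i}\le\theta_i/8$, and \emph{fast} otherwise. Let $(g_i,r_i)=(e_i,\theta_i)$ for a slow window and $(g_i,r_i)=(e_{i+1},\theta_{i+1})$ for a fast one. The sequence $(r_i)$ is nonincreasing. Let $w_t$ be the output of~\eqref{eq:ftrl}, restarted at the beginning of each window; it is $\calH_{t-1}$-measurable. For $t\in I_i$, define
\[
\phi_t=\alpha\chi_{g_i}+\Big(1-\frac{|b|}D\Big)w^*+r_i\frac{w_t}4 .
\]
Both $w^*$ and $w_t/4$ lie in $W$, and their coefficients sum to $1-|g_i|/D$. Hence $\phi_t$ lies in the convex hull of $\calF(D,\alpha)$, and~\eqref{eq:split} applies.

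\paragraph{Step 3: the first sum in~\eqref{eq:split}.}
Condition on the sequence. Window $i$ contributes
\begin{equation}\label{eq:window}
\alpha\ip{\chi_b-\chi_{g_i}}{X_i}-\frac{r_i}4\,\E\sum_{t\in I_i}\ip{w_t}{x_t}.
\end{equation}
This is zero if $r_i=0$, so assume $r_i>0$. The support of $\chi_b-\chi_{e_{i+1}}$ has $D\theta_{i+1}\le Dr_i$ elements. None of them is heavy in window $i$, by the maximality of $e_{i+1}$. Therefore
\[
\alpha\ip{\chi_b-\chi_{g_i}}{X_i}\le s_i\nrm{X_i}+\alpha\sigma,
\qquad\text{where}\quad
s_i=\nrm{u_i}\,\mathbf 1[i\text{ is slow}]+\frac{\alpha r_i}4\le\frac{r_i}4 .
\]
Apply Lemma~\ref{lem:key} with a vector $u$ of norm $4s_i/r_i\le1$ in the direction of $X_i$. It shows that~\eqref{eq:window} is at most
\[
\frac{4\beta s_i^2}{r_i}+\gamma|I_i|+\sigma e^{-\lambda/2}+\alpha\sigma
\le\frac{8\beta\nrm{u_i}^2}{\theta_i}+\beta\alpha^2+\gamma|I_i|+2\alpha\sigma .
\]
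By~\eqref{eq:harmonic} and $n\alpha\beta\lesssim B$, the sum over the windows is $O(B+\gamma T)$.

\paragraph{Step 4: the second sum in~\eqref{eq:split}.}
By the definition of $\phi_t$,
\begin{equation}\label{eq:four}
\begin{split}
\sum_t\ip{\phi_t}{z_t}={}&\Big(1-\frac{|b|}D\Big)\Big\langle w^*,\sum_tz_t\Big\rangle
+\sum_i\frac{r_i}4\sum_{t\in I_i}\ip{w_t}{z_t}\\
&+\sum_{i\text{ fast}}\ip{u_i}{Z_i}
+\alpha\sum_i\ip{\chi_{e_i}}{Z_i}.
\end{split}
\end{equation}
The first term is at most $\nrm{\sum_tz_t}$, whose expectation is at most $\sqrt{T/\gamma}$.

In the second term, the weights $r_i/4$ are nonincreasing and lie in $[0,1]$. Summation by parts bounds the term by $\max_s|\sum_{t\le s}\ip{w_t}{z_t}|$. By Doob's inequality, its expectation is at most $2\sqrt{T/\gamma}$.

For the third term, a fast window satisfies $\nrm{u_i}\le8\nrm{u_i}^2/\theta_i$, and every window satisfies $\nrm{u_i}\le\alpha\sqrt D$. Hence, for a fast window,
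\[
\ip{u_i}{Z_i}\le8\lambda\sigma\frac{\nrm{u_i}^2}{\theta_i}+\alpha\sqrt D\,(\nrm{Z_i}-\lambda\sigma)_+ .
\]
By~\eqref{eq:harmonic} and Lemma~\ref{lem:tail}, the expectation of the third term is at most $O(B)+4n\alpha\sigma\sqrt D\,(2D)^{-2}=O(B)$.

For the fourth term, we show that the learner can place $e_i$ in a short list. Call $v$ \emph{flagged} in window $j$ if it is the instance in at least $\epsilon^3L$ rounds of $I_j$, or if $\hat X_j(v)^2>\epsilon^3\nrm{\hat X_j}^2$. At most $2\epsilon^{-3}$ instances are flagged in one window. Let $\calS_i$ consist of the root and the children of all instances flagged before window $i$. This set is determined by the observations before $I_i$, and $|\calS_i|\le1+4n\epsilon^{-3}\le257D^4$.

We claim that $\Pr(e_i\notin\calS_i)\le2/D$. Condition on the sequence. Unless $e_i$ is the root, its parent $v$ is heavy in some window $j<i$. If $v$ occurs at least $\epsilon^3L$ times there, it is flagged. Otherwise $\hat X_j(v)$ has variance at most $\epsilon^3\sigma^2$, and Chebyshev's inequality gives
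\[
\Pr\big(|\hat X_j(v)-X_j(v)|\ge\epsilon\sigma/2\big)\le4\epsilon=\frac1D,
\qquad
\Pr\big(\nrm{\hat X_j-X_j}\ge\sqrt D\,\sigma\big)\le\frac1D .
\]
Outside these two events,
\[
|\hat X_j(v)|>\frac\epsilon2(\nrm{X_j}+\sigma)\ge\frac{\epsilon}{2\sqrt D}\nrm{\hat X_j}=\epsilon^{3/2}\nrm{\hat X_j},
\]
so $v$ is flagged. This proves the claim.

Since $\nrm{\chi_e}\le\sqrt D$ and $\E\nrm{Z_i}^2\le\sigma^2$, the Cauchy--Schwarz inequality now gives
\[
\E\ip{\chi_{e_i}}{Z_i}\le\E\max_{e\in\calS_i}|\ip{\chi_e}{Z_i}|+\sqrt2\,\sigma .
\]
Apply Lemma~\ref{lem:tail} to each $e\in\calS_i$, conditionally on the observations before $I_i$, with $s=2\log(257D^4)$. The expected maximum is then at most $s\sigma+4\sigma\lesssim\beta$. Thus the fourth term of~\eqref{eq:four} has expectation at most $O(n\alpha\beta)=O(B)$. Together with Step~3, this completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:exponents}]
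Let $p=1/(1-\rho)\ge3$. For $j\ge1$, set $\alpha_j=2^{-j}$ and $D_j=\lfloor2^{jp}\rfloor$. Let $\calV$ be the disjoint union of the instance sets of the games $\calF(D_j,\alpha_j)$. Let $\calF$ be the union of these classes, with each function extended by zero.

We have $\fat(\alpha_j)\ge D_j$. Choosing $\alpha_j$ of order $T^{-1/p}$ gives $\sfL_T\gtrsim T^{1-1/p}=T^\rho$. Choosing $\alpha_j$ of order $T^{-1/(p+1)}$ gives $\sfU_T\gtrsim T^{p/(p+1)}=T^{1/(2-\rho)}$. Theorem~\ref{thm:general} yields both lower bounds.

For the oblivious upper bound, take $\gamma=T^{-1/p}$. Then $\gamma T=T^\rho$ and $\sqrt{T/\gamma}\le\gamma T$. If $\alpha_j\ge\gamma$, then
\[
1\le\alpha_jD_j\le\gamma^{1-p}=\gamma T
\qquad\text{and}\qquad
\alpha_j^3D_j\le\gamma^{3-p}=\gamma^3T .
\]
For each of these at most $\log_2T$ indices, Theorem~\ref{thm:tree} gives a $\gamma$-learner with regret $O(\gamma T\log^2T)$ against $\calF(D_j,\alpha_j)$.

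It remains to handle the indices with $\alpha_j<\gamma$. Let $\mathcal K$ be the closed convex hull in $\ell_2(\calV)$ of all the polytopes $W$. Every function in these remaining classes is within $\gamma$ of a point of $\mathcal K$ in the supremum norm. The set $\mathcal K$ lies in the unit ball, so projected online gradient ascent on $\mathcal K$ with the estimates $\hat x_t$ has expected regret $O(\sqrt{T/\gamma})$. The vertices of each $W$ belong to $\calF$, by taking the root in~\eqref{eq:tree}. Hence each point of $\mathcal K$ can be played up to an error of $1/T$ by randomizing. This gives one $\gamma$-learner with regret $O(\gamma T)$ against all the remaining classes.

Combining these learners by Lemma~\ref{lem:hedge} gives $\Robl_T\lesssim T^\rho\log^2T$. The adaptive upper bound follows from Theorem~\ref{thm:general}(i) with $m=\lceil T^{1/(2-\rho)}\rceil$.
\end{proof}

\section{Proofs for label-efficient prediction (Section~\ref{sec:label})}\label{app:label}

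\begin{proof}[Proof of Theorem~\ref{thm:multi}]
The prediction lies in $[-1,1]$ because $\sum_jc_j\le1$. Let $\sigma_j=\sqrt{L_j/\gamma}$. The restarts divide the rounds into at most $D_j+T/L_j\le2D_j$ runs for the $j$-th partition, and these runs depend only on the sequence. On each run, $g_j/c_j$ is a constant of absolute value at most $\alpha_j/c_j\le1$. Apply Lemma~\ref{lem:key} to each run, and use $c_j\ge1/(4J)$ and $e^{-\lambda/2}\le\alpha_j^2$. This gives
\[
\E\sum_ty_t\big(g_j(v_t)-c_jw_{t,j}\big)\le2D_j\sigma_j\alpha_j^2(8\lambda J+1)+c_j\gamma T .
\]
We have $D_j\sigma_j\lesssim\sqrt{D_jT/\gamma}+D_j/\gamma$. Sum over $j$, and add $\epsilon T$ for the approximation and $\gamma T$ for the queries.
\end{proof}

We will use twice that $\fat(1/2)\ge1$ implies $\sfL_T\ge T^{2/3}/3$.

\begin{proof}[Proof of Corollary~\ref{cor:lip}]
For $\delta\le1/2$, any assignment of values $\pm\delta$ on a $2\delta$-separated set extends to a function in $\calF$. Such a set therefore has at most $\fat(\delta)$ points. In particular $\fat(1/2)\ge1$, so $\gamma\ge T^{-1/3}/3$.

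If $\gamma\ge1/16$, predicting $0$ proves the first claim. Otherwise let $\delta_j=2^{-j-1}$, and let $j^*\ge3$ be the largest index with $\delta_{j^*}>\gamma$. For $3\le j\le j^*$ we have $\delta_jT>\gamma T\ge\sfL_T$, so the definition of $\sfL_T$ gives
\begin{equation}\label{eq:scales}
\delta_j^2\fat(\delta_j)\le\gamma^2T\qquad\text{and}\qquad\delta_j^4\fat(\delta_j)\le\gamma^3T .
\end{equation}

Let $\calN_j$ be a maximal $2^{-j}$-separated set, of size $D_j\le\fat(\delta_j)$. Let $\pi_{j^*}(v)$ be a nearest point of $\calN_{j^*}$ to $v$. Recursively, let $\pi_{j-1}(v)$ be a nearest point of $\calN_{j-1}$ to $\pi_j(v)$, with ties broken by a fixed order. Take the fibers of $\pi_j$ as partitions, and set
\[
g_3=f\circ\pi_3,\qquad g_j=f\circ\pi_j-f\circ\pi_{j-1}\quad(4\le j\le j^*).
\]
The assumptions of Theorem~\ref{thm:multi} hold with $\alpha_3=1/2$, $\alpha_j=2^{1-j}$ for $j\ge4$, and $\epsilon=2^{-j^*}\le4\gamma$. Since $\alpha_j\le8\delta_j$, each summand in that theorem is $O(\gamma T)$ by~\eqref{eq:scales}. Both $J$ and $\lambda$ are $O(\log(2T))$, which proves the first claim. Taking $\gamma=\sfL_T/T$ and using Theorem~\ref{thm:general}(iii) gives $\Robl_T=\tilde\Theta(\sfL_T)$.

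On $[0,1]^d$, we have $\fat(\alpha)=\Theta(\alpha^{-d})$ for $\alpha\le1/2$. A grid gives the lower bound. The upper bound holds because a $2\alpha$-separated subset of $\calF$ has at most $\exp(O(\alpha^{-d}))$ elements~\cite{KT59}. For $d\ge3$, the suprema in Section~\ref{sec:general} are then attained up to constants at $\alpha$ of order $T^{-1/d}$ and $T^{-1/(d+1)}$. Thus $\sfL_T=\Theta(T^{1-1/d})$ and $\sfU_T=\Theta(T^{d/(d+1)})$. The adaptive rate follows from Theorem~\ref{thm:general}(ii) and~\eqref{eq:transfer}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:tradeoff}]
Take $D=2m$ grid points that are $2\alpha$-separated with $\alpha\gtrsim m^{-1/d}$. They form a shattered tree whose instances do not depend on $b$. Apply Lemma~\ref{lem:adaptive} with $h=1$. By its last assertion, the learner's observations have the same law as when the same instances carry independent fair labels. That environment is a mixture of oblivious sequences, and the expected regret in it against any fixed $f$ equals the expected number of queries. Hence $q\le m$, and the lemma gives adaptive regret at least $\alpha Lm\gtrsim Tm^{-1/d}$.

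For the converse, let $\gamma=m/T$. The $\gamma$-learner of Corollary~\ref{cor:lip} has oblivious regret $\tilde O(m)$. Since $\Rfull_m=\tilde O(m^{1-1/d})$ and $m\le Tm^{-1/d}$, the $\gamma$-learner of Theorem~\ref{thm:general}(i) has adaptive regret $\tilde O(Tm^{-1/d})$. Combine the two by Lemma~\ref{lem:hedge}. The additional regret $O(T/\sqrt m)$ is $O(Tm^{-1/d})$, and it is also $O(m)$ because $m\ge\sfL_T\ge T^{2/3}/3$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:experts}]
For the upper bound, put $\ell=\sfL_T/T^{2/3}\ge1/3$. By Theorem~\ref{thm:general}, it suffices to show that $\sfU_T\lesssim K^{1/6}\sfL_T$. Scales with $\alpha T\le\sfL_T$ contribute at most $\sfL_T$. For any other scale, $D=\fat(\alpha)\le\log_2k$ satisfies
\[
\alpha^2D\le\ell^2T^{1/3}
\qquad\text{and}\qquad
\alpha^2D=\sqrt{\alpha^4D}\sqrt D\le\ell^{3/2}\sqrt{\log_2k}.
\]
Hence $\alpha^2D\lesssim\ell^3\sqrt K$, that is, $(\alpha^2DT^2)^{1/3}\lesssim K^{1/6}\sfL_T$.

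For the lower bound, let $D=\min\{\lfloor\log_2k\rfloor-1,\lfloor T^{2/3}\rfloor\}$, which has order $K$, and let $\alpha=D^{-1/4}/4$. On $\calV=[D]$, take
\[
\calF=\big\{c+g:\ c\in\{\pm1/2\},\ g\in\{\pm\alpha\}^D\big\}.
\]
Apply Theorem~\ref{thm:multi} with the trivial partition, the partition into points, and $\gamma=T^{-1/3}$. It gives $\Robl_T\lesssim T^{2/3}\log(2D)$. On the other hand, $\fat(\alpha)\ge D$ and $D\le T^{2/3}$, so Theorem~\ref{thm:general}(ii) gives
\[
\Rada_T\gtrsim\min\{TD^{-1/4},\,D^{1/6}T^{2/3}\}=D^{1/6}T^{2/3}.\qedhere
\]
\end{proof}

\end{document}
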